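# The number of sites needed to reconstruct large evolutionary trees when many sites are corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many aligned sites are needed to recover an evolutionary tree on $n$ species if only an unknown subset of the sites evolved on that tree? We consider the Cavender–Farris model with mutation probabilities in a fixed interval $[f,g]$, where $0<f\le g<g^*=(1-1/\sqrt2)/2$. An adversary inspects the sites and overwrites all but a fixed fraction $\gamma$ of them. We show that if $\gamma>1/2$, then $O(\log n)$ sites suffice to find a tree whose distance from the true tree, in bisection and reconnection moves, is bounded independently of $n$. More generally, if $\kappa=\gamma-1/(L+1)>0$, then $O(\log n)$ sites suffice to find $L$ trees, one of which is within $O(\log(2/\kappa))$ moves of the true tree. For $\gamma$ close enough to 1 the recovery is exact. The running time is polynomial, with degree depending on the fixed parameters. Neither the order $\log n$ nor, as $\kappa\to0$, the order $\log(1/\kappa)$ can be improved. If $\kappa<0$, or if $g>g^*$ and $\gamma<1$, the worst-case error is at least a power of $n$, however long the sequences are.

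**Keywords.** Phylogenetic trees, sequence length, compatibility, adversarial corruption, mixtures, agreement forests.

## 1 INTRODUCTION

Steel, Székely and Erdős [15] contrasted two ways of building a tree from aligned sequences. Maximum compatibility searches for a large set of sites that agree on one tree and discards the rest. They proved that it needs at least of order $n\log n$ sites for $n$ species. Their own quartet method needs far fewer, and for suitable parameters it approaches the counting bound of order $\log n$. Its guarantee, however, assumes that every site follows the model.

Under that assumption the question is now well understood. Polynomially many sites suffice for any fixed range of mutation probabilities [5]. Mossel [8] located a phase transition at $g^*\approx0.146$: above it polynomially many sites are necessary, and below it $O(\log n)$ suffice for balanced trees. Daskalakis, Mossel and Roch [4] extended the logarithmic bound to all trees with edge lengths on a fixed grid. Mihaescu, Hill and Rau [11] gave a faster algorithm, stated without the grid (but see [12, Section 1]). Roch and Sly [12] proved the bound for maximum likelihood on a grid.

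Real alignments also contain columns that are misaligned, shaped by selection, or inherited along a different tree. Much less is known in this situation. Even variation in rate can destroy identifiability [16]. Mossel and Roch treated rate variation [10] and mixtures of typical large trees [9] with polynomially many sites, all of which follow a model. Scotland and Steel [13] showed that compatibility withstands many random characters when the other characters are free of noise.

Here we make no assumption about the bad sites, which may be a majority. We show that the idea behind compatibility can still be carried out at the sequence length of the counting bound.

**Notation:** $\mathbb P$ and $\mathbb E$ denote probability and expectation, $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. We assume $n\ge4$ and $0<\epsilon<1$.

**Definitions: (I) Trees.** $B(n)$ is the set of the $(2n-5)!!$ binary trees with leaf set $[n]$. A *cherry* is a pair of leaves with a common neighbour. A *tree bisection and reconnection move* deletes an edge and joins the two pieces by a new edge placed anywhere. Let $\Delta(T,T')$ be the least number of moves that turn $T$ into $T'$. At most $(8n^3)^D$ trees lie within $D$ moves of a given tree.

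An *agreement forest* of $T,T'$ is a partition of $[n]$ whose parts span vertex-disjoint subtrees in each tree, with every part inducing the same binary tree in both. Allen and Steel [1] proved that the least number of parts is $\Delta(T,T')+1$.

**(II) Clusters and clades.** A *cluster* is a rooted binary tree whose leaves form a subset of $[n-1]$. Two clusters are *disjoint* if their leaf sets are, and they can then be *joined* under a new root. We hang every $T\in B(n)$ from leaf $n$. Each other vertex is then the root of a cluster, called a *clade* of $T$. We use the same letter for a clade and its root, and write $U^+$ for the parent of $U$.

Distances between vertices count edges. A ball of radius $j$ has fewer than $2^{j+2}$ vertices, and a ball of radius 4 has at most 46.

**(III) The Cavender–Farris model.** Leaf $n$ receives a uniform state $\sigma_n\in\{-1,1\}$. The state changes across each edge $e$ independently with probability $p_e\in[f,g]$, where $0<f\le g<1/2$. A *site* records the states of the leaves. Put $a=1-2g$ and $b=1-2f$, so that $\theta_e=1-2p_e\in[a,b]$. Let $\theta(u,v)$ be the product of the $\theta_e$ on the path from $u$ to $v$. The condition $g<g^*$ means $2a^2>1$.

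**(IV) Corruption.** First $N$ sites are generated independently. An adversary who knows the tree, the parameters and the sites then overwrites some sites with arbitrary patterns, leaving at least $\gamma N$ untouched. We are not told which ones.

**(V) Reconstruction.** A method may use $f,g,\gamma$ and private random choices. It returns a list of at most $L$ trees. Its *error* is the least value of $\Delta(T,T')$ over the listed trees $T'$. Throughout,
$$\kappa=\gamma-\frac1{L+1}.$$

The main result, Theorem 4, says that for fixed $g<g^*$ and $\kappa>0$, a polynomial time method has error $O(\log(2/\kappa))$ with high probability, using $O(\log n)$ sites. For example, an adversary who rewrites 49% of the alignment can cause only a bounded number of wrong connections, however many species there are. Likewise, every component of fixed positive weight in a mixture of arbitrary trees, with mutation probabilities in $[f,g]$, can be recovered up to boundedly many moves. Section 2 gives matching lower bounds. We know of no earlier result bounding the error independently of $n$ under such heavy corruption, at any sequence length.

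The reason for the result is that an adversary can distort any one correlation by choosing which sites to keep, but cannot distort many separated correlations at once. Two further ingredients are needed. Trees with few local disagreements are few moves apart (Theorem 2), and a tree can be assembled efficiently in spite of a few distorted places (Theorem 3).

Several ideas are borrowed. We use the ancestral estimator of [8] and the quadratic invariants of Cavender and Felsenstein [2]. Joining clusters tentatively and correcting them later goes back to [4]. Theorem 2 uses the reduction to common subtrees and chains from [1]. Its closest relative is in [12], where local tests on shared subtrees relate a rearrangement distance to variational distance. Returning a list when most data are corrupt follows Charikar, Steinhardt and Valiant [3], and our last step adapts their argument about overlapping resilient sets [14].

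The constants are very large, and we do not propose the method for practical use.

## 2 LOWER BOUNDS FOR ALL METHODS

We first identify what no method can achieve.

**Theorem 1** *Fix $0<f\le g<1/2$, $L\ge1$ and $0<\gamma\le1$. In each of the following cases there is an $n_0$ such that, for all $n,N\ge n_0$, every method has error greater than $D$ with probability at least $1/(2L+2)$, for some model and some adversary.*

*(1) $\kappa<0$ and $D=\lfloor n/7\rfloor$.*

*(2) $D\ge0$ is a fixed integer with $f^{6D+2}>2\kappa$.*

*(3) $g>g^*$, $\gamma<1$ and $D=\lfloor n^{\alpha}\rfloor$, for a suitable $\alpha=\alpha(g)>0$.*

*Moreover, error $o(n)$ on all trees requires $N\ge(1-o(1))\log_2n$, even without corruption.*

**Proof.** Suppose that $T_0,\dots,T_L$ are pairwise more than $2D$ moves apart, with site distributions $P_0,\dots,P_L$. Suppose also that a distribution $\nu$ and a constant $\gamma_1>\gamma$ satisfy
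$$\sum_\chi\min\{P_j(\chi),\nu(\chi)\}\ge\gamma_1\qquad(0\le j\le L).\tag{1}$$
Using a maximal coupling at each site, the adversary can turn a sample from $P_j$ into a sample from $\nu$. This exceeds the budget with probability at most $e^{-2(\gamma_1-\gamma)^2N}$, which is below $1/(2L+2)$ for large $N$. A list is within $D$ moves of at most $L$ of the trees. So on a sample from $\nu$, some $T_j$ is missed with probability at least $1/(L+1)$.

It remains to find such trees. Note that any family of more than $L(8n^3)^{2D}$ trees contains $L+1$ that are pairwise more than $2D$ moves apart.

*Case (1).* The family $B(n)$ is large enough. The average $\nu$ of the $P_j$ satisfies (1) with $\gamma_1=1/(L+1)$.

*Case (2).* Put $k=6D+2$. Take a caterpillar with all $p_e=f$ and site distribution $P$. Permuting at most $k$ leaf labels gives at least $\binom nk/8$ different trees, which is enough for large $n$.

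Such a permutation preserves the joint law of the other leaves. Given their states, each pattern on the permuted leaves has probability at least $f^k$. Hence $P_j=f^kP+(1-f^k)P_j'$ for some distribution $P_j'$. The average $\nu$ of the $P_j$ satisfies (1) with
$$\gamma_1=f^k+\frac{1-f^k}{L+1}\ge\frac1{L+1}+\frac{f^k}2>\gamma.$$

*Case (3).* Divide the leaves into $k=\lfloor n^{2\alpha}\rfloor$ nearly equal groups. On each group fix a rooted tree that is complete to depth $h=\lfloor\log_2(n/k)\rfloor$. Substitute these for the leaves of an arbitrary tree in $B(k)$, and set all $p_e=g$. Agreement forests restrict to subsets of the leaves. The count in Case (1) therefore gives $L+1$ such trees that are pairwise more than $2\lfloor k/7\rfloor\ge2D$ moves apart.

In a complete binary tree of height $h$ with all $\theta_e=a$, the mutual information between the root and the leaves is at most $(2a^2)^h$ [6]. By data processing, symmetry and Pinsker's inequality, conditioning on the root of a group changes the law of its leaves by at most $(2a^2)^{h/2}$ in total variation. The groups are independent given their roots. So each $P_j$ is within $k(2a^2)^{h/2}$ of the product $\nu$ of the group laws. Since $2a^2<1$, this tends to zero when $\alpha$ is small, and (1) holds with $\gamma_1=(1+\gamma)/2$.

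For the last assertion, each of the $2^{nN}$ inputs yields a list within $D$ moves of at most $L(8n^3)^D$ trees. Success probability $1-\epsilon$ on every tree thus requires $2^{nN}L(8n^3)^D\ge(1-\epsilon)(2n-5)!!$. □

## 3 AN UPPER BOUND FOR THE CAVENDER–FARRIS MODEL

From now on $g<g^*$, and constants depend only on $f$ and $g$ unless we say otherwise. We first compare trees that agree locally, and use this to define when a tree fits a set of sites. We then generate candidate trees, and finally select among them.

### 3.1 TREES THAT AGREE LOCALLY

Fix an integer $\lambda\ge2$ and put $r=2\lambda+32$. A *conflict* between $T,T'\in B(n)$ is a set of pairwise disjoint clusters, each a clade of both trees, of one of two kinds:

- two clades at distance $d\le r$ in one tree and at distance more than $\lambda d$ in the other;
- four clades with diameter at most $\lambda r$ in both trees, and with different quartet splits in the two trees.

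A family of conflicts is *disjoint* if all the clades occurring in it are pairwise disjoint, none being used twice.

**Theorem 2** *There is a constant $c_1=c_1(\lambda)$ such that, for every integer $K\ge1$, if $T$ and $T'$ have no disjoint family of $K$ conflicts, then $\Delta(T,T')\le c_1K$.*

**Proof.** Assume $T\ne T'$. Call leaf $n$ and the maximal common clades *blocks*. Contracting each block to a leaf gives trees $t,t'$ with at least four leaves and with no common cherry that avoids $n$. Distances between blocks are unchanged, and an agreement forest of $t,t'$ gives one of $T,T'$.

Take a maximal disjoint family of conflicts among the blocks. Let $E$ consist of its blocks and $n$. Then $|E|\le4K$, and there is no conflict among blocks outside $E$.

*There are few cherries.* Let $t$ have $k$ cherries and $t'$ have $k'$. Let $n_j$ count the vertices of $t'$, other than $n$, with no leaf within distance $j$ below them. Then $n_1\le k'$ and $n_j\ge2n_{j+1}$, so $n_{12}\le2^{-11}k'$. Call the vertices counted by $n_{12}$ *remote*.

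Let $\{A,B\}$ be a cherry of $t$ that avoids $E$. In $t'$ these leaves are not siblings, and their distance is at most $2\lambda$. Let $A$ be at least as far as $B$ from their last common ancestor in $t'$. The path from $A$ to $B$ passes through the parent and the grandparent of $A$.

Suppose no remote vertex is within distance 4 of $A$. Then the branches leaving the path at these two vertices contain leaves $C$ and $C'$, respectively, within distance 16 of $A$. (If the second branch points upward, use the sibling of the grandparent, or leaf $n$ if there is no sibling.) The quartet has split $AC|BC'$ and diameter at most $r$ in $t'$, whereas its split in $t$ is $AB|CC'$. It either is a conflict or contains one, so $C$ or $C'$ belongs to $E$.

Thus every cherry of $t$ has a leaf which, in $t'$, is within distance 4 of a remote vertex or within distance 16 of $E$. This gives $k\le46\cdot2^{-11}k'+2^{18}|E|$. Adding the symmetric inequality yields $k+k'\le2^{20}|E|$.

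*Most blocks lie in common chains.* A *fork* is an internal vertex adjacent to no leaf or to two leaves. A tree with $k$ cherries has $2k-2$ forks. Call a block *free* if, in both trees, it is at distance more than $3\lambda+3$ from every fork and every member of $E$. Only $O_\lambda(K)$ blocks are not free.

Call two leaves *consecutive* if their distance is 3. We claim that free blocks $A,B$ which are consecutive in $t$ are consecutive in $t'$.

Their distance in $t'$ is at most $3\lambda$, and near $A$ the tree $t'$ is a path with one leaf attached to each vertex. List these leaves in order as $A_0,A_1=A,\dots,A_j=B,A_{j+1}$. None lies in $E$. Each split $A_iA_{i+1}|A_{i+2}A_{i+3}$ has diameter 5 in $t'$, so it also holds in $t$. Inserting the leaves in order, these splits force each new leaf onto the pendant edge of the previous one. Hence $t$ induces the same caterpillar on $A_0,\dots,A_{j+1}$, and the distance from $A$ to $B$ in $t$ is at least $j+1$. So $j=2$, which proves the claim.

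Partition the free blocks into maximal runs of blocks consecutive in $t$. Each run is followed at both ends by a non-free block, and each non-free block is consecutive to at most two free blocks. So there are no more runs than non-free blocks. By the claim, each run induces the same tree in $t$ and $t'$, and in both it spans only its own leaves and their attachment vertices. The runs, together with the non-free blocks as singletons, form an agreement forest with $O_\lambda(K)$ parts. □

### 3.2 FITTING A TREE TO A SET OF SITES

We need the following case of a theorem of Mossel [8, Theorem 4.1].

**Lemma 1** *If $2a^2>1$, there are $\ell\ge1$ and $\beta\in(0,1]$ with the following property. Run the model on the complete binary tree of height $\ell$ with all $\theta_e\in[a,1]$. Pass the leaf states through independent symmetric channels, each with correlation at least $\beta$. Then the sign of the sum of the outputs, multiplied by the root state, has expectation at least $\beta$.* □

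Let $\mathrm{Maj}:[-1,1]^{2^\ell}\to[-1,1]$ be the multilinear extension of the sign of the sum, with $\mathrm{sign}(0)=0$. As $2^\ell$ is even, flipping one $\pm1$ input changes the sign by at most 1. Consequently,
$$\text{changing one argument of Maj by }x\text{ changes its value by at most }|x|/2.\tag{2}$$

Each cluster $V$ defines a function $X_V$ of a site. For a leaf, including leaf $n$, put $X_V=\sigma_V$. Otherwise follow each of the $2^\ell$ downward walks of length $\ell$ from the root of $V$, stopping early at a leaf. If the walks end at $V_1,\dots,V_{2^\ell}$, put
$$X_V=\mathrm{Maj}(X_{V_1},\dots,X_{V_{2^\ell}}).$$

For a clade $A$ of the true tree $T$, symmetry gives $\mathbb E[X_A\mid\sigma_A]=m_A\sigma_A$. We have $\beta\le m_A\le1$ by induction. Indeed, the inputs are independent given the states at their roots, so multilinearity reduces the inductive step to Lemma 1. A leaf reached early is padded by edges with $\theta_e=1$. For disjoint clades $A,B$, and also for $B=n$ with $m_n=1$,
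$$\rho(A,B):=\mathbb E[X_AX_B]=m_Am_B\,\theta(A,B).\tag{3}$$

Given a set $S$ of sites, write $\langle Y,Z\rangle$ for the average of $YZ$ over $S$, and abbreviate $\langle X_A,X_B\rangle$ to $\langle A,B\rangle$. Choose $\lambda\ge2$ with $b^\lambda\le\beta^2a/2$, let $r=2\lambda+32$, and put
$$\xi=\beta^4a^{2\lambda r}(1-b^2)/5.$$

We subject a tree $T'\in B(n)$ to the following *tests* on $S$.

- Two disjoint clades $A,B$ of $T'$ at distance $d$ must satisfy $\beta^2a^d-\xi\le\langle A,B\rangle\le b^d+\xi$.
- Four disjoint clades of $T'$ with diameter at most $\lambda r$ and split $AB|CC'$ must have $\langle A,B\rangle\langle C,C'\rangle$ strictly larger than the products for the other two pairings.

We say that $T'$ *$K$-fits* $S$ if it has no disjoint family of $K$ failed tests. This can be checked in time $n^{O(K)}$ times a polynomial in $|S|$.

**Lemma 2** *If two trees $K$-fit the same set of sites, they are at most $2c_1K$ moves apart.*

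**Proof.** A conflict consists of common clades, so both trees use the same numbers to test it. They cannot both pass. For a quartet this is immediate. For a pair it follows from $b^{\lambda d}\le\beta^2a^d/2$ and $4\xi<\beta^2a^r$. Hence there is no disjoint family of $2K$ conflicts, and Theorem 2 applies. □

The next lemma limits what can be achieved by selecting sites.

**Lemma 3** *There is a constant $c_2$ with the following property. Generate $N$ sites on $T$, and suppose that $N\ge s\ge c_2\log(n/\epsilon)$ and $K\ge c_2\log(eN/s)$. With probability at least $1-\epsilon$, the tree $T$ $K$-fits every set of $s$ of these sites.*

**Proof.** By (3) and the choice of $\xi$, a failed test contains a pair with $|\langle A,B\rangle-\rho(A,B)|>\xi$. Choose $q$ with $8b^q\le\xi$. From a disjoint family of $K$ failed tests we can greedily select $k=\lceil K/2^{2q+3}\rceil$ such pairs $(A_j,B_j)$, so that clades in different pairs are at distance more than $2q$. Fix these pairs, the signs $\omega_j$ of their deviations, and the set $S$.

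Generate a site by letting each edge independently copy the state above it with probability $\theta_e$, and otherwise draw a fresh uniform state. An extra edge above leaf $n$ never copies. Let $I_A$ indicate that the $q$ edges above $A$ all copy, with $I_A=0$ if the extra edge is reached. Put $X_A^*=(1-I_A)X_A$. Both $I_A$ and $X_A^*$ depend only on the choices inside $A$ and on those edges. Therefore the variables
$$G_j=\omega_j\bigl(X^*_{A_j}X^*_{B_j}-\rho(A_j,B_j)\bigr)+I_{A_j}+I_{B_j}$$
are independent over $j$ and over sites. They lie in $[-2,4]$, have mean at most $4b^q\le\xi/2$, and dominate $\omega_j(X_{A_j}X_{B_j}-\rho(A_j,B_j))$.

By Hoeffding's inequality [7], all $k$ deviations occur with probability at most $\exp(-ks\xi^2/72)$. There are at most $(eN/s)^s(8n^2)^k$ choices of $S$, pairs and signs. For large $c_2$, each of the two factors in this count is at most $\exp(ks\xi^2/216)$. The total probability is then at most $\exp(-ks\xi^2/216)\le\epsilon$. □

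### 3.3 GENERATING CANDIDATE TREES

Put
$$c=\beta^2a^2/2,\qquad \tau=c\beta^2a^{27}(1-b^2)/4,\qquad \eta=\tau^2/200,$$
and choose an integer $J\ge1$ with $\eta2^J\ge1+(\ell J)^2/\eta$.

Fix a set $S$ of sites and a collection $F$ of clusters. The members of $F$ and leaf $n$ are called *witnesses*. A pair of disjoint clusters $A,B$ is *admissible* if $\langle A,B\rangle\ge c$ and
$$\bigl|\langle A,C\rangle\langle B,C'\rangle-\langle A,C'\rangle\langle B,C\rangle\bigr|<\tau\tag{4}$$
for all witnesses $C,C'$ that are disjoint from both $A$ and $B$.

A *pass* starts afresh from the leaves $1,\dots,n-1$. It joins admissible pairs of current maximal clusters, in any order, until none remains. Its result is the *forest* $F'$ of all clusters that occurred, including the leaves.

The *name* of a cluster is the pair consisting of its least leaf and its number of leaves. Different clades of a tree have different names.

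**Procedure $\Phi^1(S,z)$**

> Step 1. Let $F$ consist of the leaves $1,\dots,n-1$. Repeat $\lceil\log_2(400n)\rceil$ times: make a pass and replace $F$ by its result.
>
> Step 2. For every set $\Pi$ of at most $292z$ pairs of names, make one pass with the final $F$, under a modified rule. Two clusters may be joined if their names form a pair in $\Pi$, or if neither name occurs in $\Pi$ and they are admissible. Whenever a single maximal cluster results, attach leaf $n$ and output the tree.

The clusters built in a pass depend on the data, and there are too many possible clusters for a union bound. We therefore impose accuracy only on a fixed family of polynomial size.

Let $U$ be a clade of $T$. Its *residuals* are the functions
$$W_{A,U}=X_A-m_A\theta(A,U^+)\,\sigma_{U^+},$$
where $A\subseteq U$ is a clade within distance 13 of $U$. They are bounded by 2 and have mean zero given the states at all vertices outside $U$. Write $W_A=W_{A,A}$.

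A *probe* for $U$ is either the state of a vertex outside $U$, or a formula of depth at most $J$ in Maj whose inputs are zeros and functions $X_C$, with $C$ a clade disjoint from $U$. Depth zero is allowed. There are $n^{O(1)}$ probes.

Call $U$ *faulty* on $S$ if $|\langle W,Y\rangle|>\eta$ for one of its residuals $W$ and one of its probes $Y$. At an overwritten site, we use the new leaf states and the original internal states.

**Lemma 4** *For every $\gamma>0$ there are constants $z$ and $c_3$, depending only on $f,g,\gamma$, with the following property. If $N\ge c_3\log(n/\epsilon)$ sites are generated on $T$, then with probability at least $1-\epsilon$:*

*(1) on every set of at least $\gamma N$ of these sites, at most $z$ clades are faulty;*

*(2) no clade is faulty on the full set, even after up to $\eta N/8$ sites are overwritten.*

**Proof.** Consider the $n^{O(1)}$ products $Z=WY$ of a residual and a probe for the same clade. Put $\zeta=\gamma\eta^2/4$. By Hoeffding's inequality we may assume that, over all $N$ sites, every $Z$ has average within $\eta/2$ of zero and every $ZZ'$ has average within $\zeta$ of its mean. Since $|Z|\le2$, part (2) follows.

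For (1), let $U_1,U_2,\dots$ be the faulty clades on $S$, and let $Z_i$ be a product showing that $U_i$ is faulty. Each $Z_i$ has at most $M=2^{\ell J}+2$ arguments of the form $X_v$ or $\sigma_v$, and is 2-Lipschitz in each. Choose a multiple $p$ of $\ell$ with $4M2^{-p/\ell}\le\zeta$. Say that $Z_i$ *touches* $U_j$ if one of its vertices $v$ lies in $U_j$ or at most $p$ edges above it.

If $Z_i$ does not touch $U_j$, then by (2) it is uniformly within $\zeta/2$ of a function of the states outside $U_j$. Given those states, $Z_j$ has mean zero. Hence
$$|\mathbb E[Z_iZ_j]|\le\zeta.\tag{5}$$

Among any $t^2$ clades, either $t$ are pairwise disjoint or $t$ are nested. In the first case each $Z_i$ touches at most $M2^p$ of them. We can then keep at least $t/(2M2^p+1)$ of them with no touching between different indices. In the second case keep every $(p+14)$th clade, so that the product of a larger clade never touches a smaller one.

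Thus, if the number of faulty clades exceeds a suitable constant $z$, some $k>8/(\gamma\eta^2)$ of them satisfy (5) pairwise. With suitable signs, the sum of their products has average more than $k\eta$ on $S$. Averaging its square over all $N$ sites gives
$$\gamma k^2\eta^2\le4k+2\zeta k^2.$$
This says $k\le8/(\gamma\eta^2)$, a contradiction. □

The rest of this subsection is deterministic. Call a cluster *false* if it is not a clade of $T$. A cluster containing a false subcluster is itself false. Call a cluster *wild* if it has more than $\eta2^J$ false subclusters at depth $\ell J$, and *tame* otherwise. All clades, and leaf $n$, are tame.

For a tame cluster $Y$, expand the definition of $X_Y$ through $J$ levels, stopping at clades, and replace the remaining false clusters by zero. By (2), this changes $X_Y$ by at most $\eta$. So if $U$ is not faulty,
$$|\langle W_{A,U},X_Y\rangle|\le3\eta\quad\text{for every tame }Y\text{ disjoint from }U.\tag{6}$$

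Suppose next that $U,U'$ are non-faulty siblings, and that the clades $A,B$ lie within distance 13 below $U,U'$, respectively. Subtracting first the residual of $A$ and then that of $B$ gives
$$|\langle A,B\rangle-\rho(A,B)|\le2\eta.\tag{7}$$
The same holds for $B=n$ when $U$ is the largest clade and is not faulty.

Let $y(F)$ be the number of minimal false clusters in a forest $F$. A non-faulty clade $A$ is *hit* if some wild $C\in F$ has $|\langle W_A,X_C\rangle|>\tau/5$.

**Lemma 5** *The forest $F$ has at most $y(F)$ wild clusters, and at most $y(F)$ clades are hit. Two sibling clades, neither faulty nor hit, are admissible.*

**Proof.** At most $y(F)$ clusters of $F$ have two false children. A wild cluster has more than $\eta2^J-1$ of these at depth less than $\ell J$. Each of them is counted in this way by at most $\ell J$ clusters. The number of wild clusters is therefore at most
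$$\frac{\ell J\,y(F)}{\eta2^J-1}\le\frac{\eta}{\ell J}\,y(F).$$

Suppose one wild cluster hits $k$ clades whose depths in $T$ agree modulo $\ell J$. Any two of them, $A$ and $A'$, satisfy $|\langle W_A,W_{A'}\rangle|\le4\eta$. Indeed, if they are disjoint, then $X_{A'}$ and the state of the parent of $A'$ are probes for $A$. If $A\subset A'$, that state is still a probe, and (2) shows that $X_{A'}$ is within $2^{-J}\le\eta$ of a probe.

The Cauchy–Schwarz inequality, applied to a signed sum of the $k$ residuals, gives $(k\tau/5)^2\le4k+4\eta k^2$. Hence $k\le1/\eta$. Each wild cluster thus hits at most $\ell J/\eta$ clades, and both counts follow.

Now let $A,B$ be siblings with parent $u$, neither faulty nor hit. By (7), $\langle A,B\rangle\ge2c-2\eta\ge c$. For any witness $C$ disjoint from both, $\langle A,C\rangle$ is within $\tau/5$ of $m_A\theta(A,u)\langle\sigma_u,X_C\rangle$. This follows from (6) if $C$ is tame, and from the fact that $A$ is not hit if $C$ is wild. The same holds for $B$. So the matrix in (4) is entrywise within $\tau/5$ of a matrix of rank at most one. All entries lie in $[-1,1]$, and the determinant is at most $4\tau/5$ in absolute value. □

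Call a clade *deep* for $F$ if no clade within distance 12 below it, including itself, belongs to $F$. Let $x(F)$ count the deep clades. Call a clade *exposed* if it is within distance 4 of a faulty or deep clade.

**Lemma 6** *Let $A$ be an unexposed clade with parent $u$, and suppose that $v=u^+$ is a clade. Let $u'$ be the sibling of $u$. Then $A,Y$ is not admissible if either*

*(i) $Y$ is a tame cluster disjoint from $v$, or*

*(ii) $Y$ is $u'$ or a child of $u'$.*

*In particular, an admissible pair of clades that are not siblings has an exposed member.*

**Proof.** Choose a clade $C\in F$ within distance 12 below the sibling of $A$.

In case (i), choose a clade $C'\in F$ within distance 12 below $u'$, and put $h=\langle\sigma_v,X_Y\rangle$. In case (ii), choose $C'$ in the same way below the sibling of $v$, or take $C'=n$ if $v$ is the largest clade. In this case put $h=m_Y\theta(Y,v)$. Both witnesses are disjoint from $A$ and $Y$.

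Write $t=\theta(u,v)$, $\alpha_1=m_A\theta(A,u)$, $\alpha_2=m_C\theta(C,u)$ and $\alpha_3=m_{C'}\theta(C',v)$. By (6) and (7), the five numbers
$$\langle A,Y\rangle,\quad\langle A,C\rangle,\quad\langle Y,C'\rangle,\quad\langle A,C'\rangle,\quad\langle Y,C\rangle$$
are respectively within $3\eta$ of
$$\alpha_1th,\quad\alpha_1\alpha_2,\quad\alpha_3h,\quad\alpha_1t\alpha_3,\quad\alpha_2th.$$
If $\langle A,Y\rangle\ge c$, then $\alpha_1h\ge c/2$. Also $\alpha_2\alpha_3\ge\beta^2a^{27}$. The determinant in (4) is therefore at least
$$\alpha_1\alpha_2\alpha_3h(1-t^2)-12\eta\ge2\tau-12\eta\ge\tau.$$

For the last assertion, let $A$ be the member farther from the last common ancestor of the pair, breaking a tie arbitrarily. Its distance from that ancestor is at least 2. Case (ii) applies if the distance is 2, and case (i) applies otherwise. □

Wrong joins can thus begin only near faulty or deep clades. Deep clades are rare, because each has a large binary tree of missing clades beneath it. We now show that the passes therefore correct their own mistakes.

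**Theorem 3** *If at most $z$ clades of $T$ are faulty on $S$, then $T$ is among the outputs of $\Phi^1(S,z)$. For $z=0$ it is the only output.*

**Proof.** Consider a pass of Step 1 that turns $F$ into $F'$. Write $x,y$ for $x(F),y(F)$ and $x',y'$ for $x(F'),y(F')$. The words *hit* and *exposed* refer to $F$. There are at most $46(x+z)$ exposed clades.

A minimal false cluster of $F'$ joins two clades that are not siblings. By Lemma 6 it has an exposed child. Each cluster is joined at most once in a pass, so
$$y'\le46(x+z).\tag{8}$$

Call a clade *critical* if neither it nor either of its children belongs to $F'$. Let $w$ be the number of minimal critical clades, which are pairwise disjoint. Let $n_j$ count the clades with no clade of $F'$ within distance $j$ below them. A clade counted by $n_2$ has a minimal critical clade under each child, so $n_2\le w$. Since $n_j\ge2n_{j+1}$,
$$x'=n_{12}\le w/1024.\tag{9}$$

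To bound $w$, take a minimal critical clade $Q$.

*Case 1: no clade inside $Q$ is a child of a false cluster of $F'$.* Take a minimal clade inside $Q$ that is missing from $F'$. Its children are maximal clusters at the end of the pass, so they are not admissible. By Lemma 5, one of them is faulty or hit. This case accounts for at most $z+y$ clades $Q$.

*Case 2: some clade inside $Q$ is a child of a false cluster of $F'$.* Consider the first such join in the pass, between a clade $A\subset Q$ and a cluster $Y$. Since $Q$ is critical, the grandparent of $A$ lies in $Q$.

If $Y$ is a clade, the join is a minimal false cluster. This accounts for at most $2y'$ clades $Q$.

If $Y$ is false, each maximal clade in $Y$ is a child of an earlier false cluster. None of these clades lies inside $Q$, by the choice of the join. None contains $Q$, because $Q\notin F'$. Hence $Y$ is disjoint from $Q$. By Lemma 6, either $Y$ is wild or $A$ is exposed. By Lemma 5 applied to $F'$, this accounts for at most $y'+46(x+z)$ clades $Q$.

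Adding the cases and using (8), we get $w\le y+185(x+z)$. With (8) and (9), this gives
$$x'+\frac{y'}{200}\le\frac{y}{1024}+\left(\frac{185}{1024}+\frac{46}{200}\right)(x+z)\le\frac12\left(x+\frac y{200}\right)+\frac z2.$$
Initially $x\le n$ and $y=0$. At the end of Step 1 we therefore have $x+y/200\le z+1/400$. As $x$ and $y$ are integers, $x\le z$ and $y\le200z$.

For the final $F$, at most $92z+200z$ clades are exposed or hit. Let $\Pi$ consist of the names of the sibling pairs containing such a clade. By Lemmas 5 and 6, the modified rule allows two disjoint clades to be joined exactly when they are siblings. The pass for this $\Pi$ therefore builds only clades, and it continues until it has built $T$. If $z=0$, only the empty $\Pi$ is tried. □

The values $X_V$ are dyadic rationals with $O(n)$ bits. So $\Phi^1(S,z)$ runs in time $n^{O(z+1)}$ times a polynomial in $|S|$. For $z=0$ it uses $O((n^4+n^2|S|)\log n)$ arithmetic operations.

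### 3.4 RECONSTRUCTING TREES FROM CORRUPTED SEQUENCES

As in compatibility analysis, we now search for large sets of sites that agree on a tree. Since only $O(\log n)$ sites are needed, we can examine all subsets of them.

Suppose $\kappa>0$. We may assume $L\le\lceil2/\kappa\rceil$, since otherwise reducing $L$ to this value leaves a margin of at least $\kappa/2$. After this reduction, $\log(eL/\kappa)$ is at most a constant times the original $\log(2/\kappa)$. Put
$$N_0=\lceil c_4\log(n/\epsilon)\rceil,\quad \gamma'=\gamma-\frac\kappa2,\quad s=\left\lceil\frac{\kappa N_0}L\right\rceil,\quad K=\left\lceil c_2\log\frac{eL}\kappa\right\rceil,$$
where $c_4=c_4(f,g,\gamma,L)$ is sufficiently large. Note that $s\le\lceil\gamma'N_0\rceil$. Let $z$ be the constant of Lemma 4 for $\gamma'$.

**Procedure $\Phi^*$**

> Step 1. Keep a uniformly random set of $N_0$ of the $N$ sites.
>
> Step 2. For each set $\Gamma$ of $\lceil\gamma'N_0\rceil$ kept sites, run $\Phi^1(\Gamma,z)$. Call $\Gamma$ a *clique* if some output $K$-fits every set of $s$ sites in $\Gamma$. In that case choose one such output $T_\Gamma$.
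>
> Step 3. Greedily choose a maximal family of cliques in which any two share fewer than $s$ sites. Output their trees, or `fail` if there is no clique.

**Theorem 4** *Let $0<f\le g<g^*$. Suppose that $N$ sites evolve under the Cavender–Farris model on $T\in B(n)$, with all $p_e\in[f,g]$, and that an adversary leaves at least $\gamma N$ of them untouched.*

*(1) Suppose $\kappa=\gamma-1/(L+1)>0$ and $N\ge c_4\log(n/\epsilon)$. Then $\Phi^*$ outputs at most $L$ trees. With probability at least $1-\epsilon$, one of them, $T'$, satisfies*
$$\Delta(T,T')\le c_5\log(2/\kappa),$$
*where $c_5$ depends only on $f$ and $g$. For fixed $f,g,\gamma,L$, the running time is polynomial in $n$, $N$ and $1/\epsilon$.*

*(2) There are $\delta>0$ and $c_6$, depending only on $f$ and $g$, such that if $\gamma\ge1-\delta$ and $N\ge c_6\log(n/\epsilon)$, then $\Phi^1$, applied to all the sites with $z=0$, returns exactly $T$ with probability at least $1-\epsilon$.*

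**Proof.** Part (2) follows from Lemma 4(2) and Theorem 3, with $\delta=\eta/8$.

For (1), suppose that Step 3 chose $L+1$ cliques. Their union would contain at least
$$(L+1)\gamma'N_0-\binom{L+1}2(s-1)>(L+1)\left(\gamma'-\frac\kappa2\right)N_0=N_0$$
sites, which is impossible. So the list has at most $L$ members.

The positions kept in Step 1 are independent of the data, so the original sites at these positions are independent samples from the model. For large $c_4$, each of the following has probability at least $1-\epsilon/3$:

- At least $\gamma'N_0$ kept sites are untouched, by Hoeffding's inequality for sampling without replacement.
- At most $z$ clades are faulty on any set of at least $\gamma'N_0$ of the original kept sites, by Lemma 4.
- $T$ $K$-fits every set of $s$ of the original kept sites, by Lemma 3.

Assume all three, and let $\Gamma_0$ consist of $\lceil\gamma'N_0\rceil$ untouched kept sites. By Theorem 3, $T$ is an output of $\Phi^1(\Gamma_0,z)$. It $K$-fits every set of $s$ sites in $\Gamma_0$, so $\Gamma_0$ is a clique.

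By maximality, $\Gamma_0$ shares a set $S$ of $s$ sites with some chosen clique $\Gamma$, possibly itself. Both $T$ and $T_\Gamma$ $K$-fit $S$. Lemma 2 gives $\Delta(T,T_\Gamma)\le2c_1K$, which is the required bound.

The procedure examines at most $4^{N_0}=(n/\epsilon)^{O(1)}$ pairs of subsets. Since $z$ and $K$ are constants, each takes polynomial time. □

**Corollary 1** *Fix $w>0$ and $0<f\le g<g^*$. Suppose the sites are drawn independently from a mixture that includes Cavender–Farris models on trees $T_1,\dots,T_k\in B(n)$, each with weight at least $w$ and with all $p_e\in[f,g]$. The trees and the rest of the mixture are arbitrary. From $O(\log(n/\epsilon))$ sites one can find, in time polynomial in $n/\epsilon$, at most $1/w$ trees such that, with probability at least $1-\epsilon$, every $T_j$ is within $O(1)$ moves of one of them. The constants depend only on $f,g,w$.*

**Proof.** Take $L=\lfloor1/w\rfloor$ and $\gamma$ strictly between $1/(L+1)$ and $w$. Fix $j$, and let $w_j$ be the weight of $T_j$. The mixture can be produced by generating all sites on $T_j$ and overwriting each independently with probability $1-w_j$. This leaves $\gamma N$ sites untouched, except with probability $e^{-2(w-\gamma)^2N}$. The procedure does not depend on $j$. Apply Theorem 4(1) with $\epsilon w/2$ in place of $\epsilon$, and sum over the $k\le1/w$ components. □

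## 4 CONCLUSION

(1) Theorems 1 and 4 determine the order of the best possible error on large trees, for failure probability below $1/(2L+2)$. When $g<g^*$ it is $\Theta(\log(1/\kappa))$ for small $\kappa>0$, and $\Theta(n)$ for $\kappa<0$. They also give $g^*$ a second meaning. With clean data, crossing this threshold raises the required sequence length from logarithmic to polynomial. With any fixed fraction of corrupted sites, it raises the error from bounded to a power of $n$, and longer sequences cannot compensate.

(2) The distance $\Delta$ cannot be replaced by the number of wrong splits. Exchanging the two end labels of a large caterpillar changes every non-trivial split. For $L=1$ and $2\kappa<f^2$, the argument of Theorem 1(2) lets the adversary confuse these two trees.

(3) Grouping nucleotides into purines and pyrimidines turns the Jukes–Cantor and Kimura models into the Cavender–Farris model. Theorem 4 and Corollary 1 therefore apply to those models when the transversion probability of every edge lies in $[f,g]$.

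(4) We do not know whether Theorem 4(1) holds with a running time whose degree is independent of the parameters. Nor have we determined the largest $\delta$ that permits exact recovery, or the error at $g=g^*$.

## References

[1] B. L. Allen and M. Steel, Subtree transfer operations and their induced metrics on evolutionary trees, *Ann. Comb.*, **5**, 1–15 (2001).

[2] J. A. Cavender and J. Felsenstein, Invariants of phylogenies in a simple case with discrete states, *J. Classification*, **4**, 57–71 (1987).

[3] M. Charikar, J. Steinhardt, and G. Valiant, Learning from untrusted data, *Proc. 49th ACM Symposium on Theory of Computing*, 47–60 (2017).

[4] C. Daskalakis, E. Mossel, and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, *Probab. Theory Related Fields*, **149**, 149–189 (2011).

[5] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Structures Algorithms*, **14**, 153–184 (1999).

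[6] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.*, **10**, 410–433 (2000).

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30 (1963).

[8] E. Mossel, Phase transitions in phylogeny, *Trans. Amer. Math. Soc.*, **356**, 2379–2404 (2004).

[9] E. Mossel and S. Roch, Phylogenetic mixtures: concentration of measure in the large-tree limit, *Ann. Appl. Probab.*, **22**, 2429–2459 (2012).

[10] E. Mossel and S. Roch, Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies, *J. Math. Biol.*, **67**, 767–797 (2013).

[11] R. Mihaescu, C. Hill, and S. Rao, Fast phylogeny reconstruction through learning of ancestral sequences, *Algorithmica*, **66**, 419–449 (2013).

[12] S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, *Probab. Theory Related Fields*, **169**, 3–62 (2017).

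[13] R. W. Scotland and M. Steel, Circumstances in which parsimony but not compatibility will be provably misleading, *Syst. Biol.*, **64**, 492–504 (2015).

[14] J. Steinhardt, M. Charikar, and G. Valiant, Resilience: a criterion for learning in the presence of arbitrary outliers, *Proc. 9th Innovations in Theoretical Computer Science Conference* (2018).

[15] M. Steel, L. A. Székely, and P. L. Erdős, *The number of nucleotide sites needed to accurately reconstruct large evolutionary trees*, DIMACS Technical Report 96-19, 1996.
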